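# Tally: Counting the Groups That a Join of Block Samples Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online approximate query processing can sample several tables of a join at the block level, but its output does not say how many groups were lost. Standard distinct-value estimators do not fill this gap, because they need each group's sampled count to be binomial, and on a join it is not. We introduce Tally, a near-linear-time randomized procedure that replaces each group's count with an exactly binomial one. The success probability is the product $p$ of the sampling rates, and the random number of trials is positive precisely when the group exists. Under independent Bernoulli block sampling, this holds for every select-project-join query and every data layout.

Given a bound $\rho<1$ on a measure of overlap between groups, we then estimate the number of groups with relative root-mean-square error $O(\rho^{\gamma}(1+\ln(1/\rho)))$, where $\gamma=\min\{1,p/(1-p)\}$. For example, $\rho=\sqrt{d/n}$ is valid if there are at least $n$ groups and each shares blocks with at most $d$ groups. For $p<1/2$, no estimator has a better exponent. In this sense, a join of block samples is exactly as hard as one table sampled by rows at rate $p$.

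## 1 Introduction

Block sampling makes approximate query processing (AQP) fast on unmodified database systems. PilotDB, by Zhu et al. [1], provides error guarantees for linear aggregates even when several tables of a join are sampled. Its equivalence rules treat Group By as a selection, which is enough to analyze the aggregate of any fixed group. They do not describe how many groups appear. PilotDB's coverage lemma concerns large groups in one sampled table, and `COUNT DISTINCT` is executed exactly.

This leaves a natural question: *how well does a join of block samples reveal the number of groups it has missed?* A satisfactory method should (**R1**) accept block samples, (**R2**) allow several sampled tables in one join, and (**R3**) attain the optimal error exponent. To our knowledge, no prior method has all three properties (Table 1).

**Table 1: Methods for counting unseen values.**

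| Method | Block samples (R1) | Joins of samples (R2) | Optimal exponent proved (R3) |
|---|:-:|:-:|:-:|
| COLLAPSE [2] | ✓ | × | × |
| Polyanskiy and Wu [3] | × | × | ✓ |
| Eriksson [4] | ✓ | × | ✓ |
| **Tally** | ✓ | ✓ | ✓ |

The obstacle is R2. In one table, a group appears as soon as *any* of its blocks is sampled. In a join, it appears only when *all* blocks behind one of its rows are sampled, and these block combinations can overlap arbitrarily. One might therefore expect skewed or cyclic joins to be harder than key–key joins. We show that they are not, as long as the dependence between different groups is controlled.

**Tally.** Our main result is an exact sampling equivalence for the existence of a group. Tally maps a group's block combinations to a random integer. Sampling the blocks and then running Tally has the same distribution as running Tally and then keeping each counted unit with probability $p$. No assumption is made on degrees, block sizes, or the shape of the join.

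**Error guarantees.** With this equivalence, every linear single-table estimator keeps its bias guarantee on joins. Different groups may still be dependent. We bound the resulting variance in two ways: by the overlap between groups, and by the variance of the ordinary `COUNT(*)` estimate.

Our contributions are as follows:

1. We prove the equivalence, and show that linear estimators based on raw counts have constant relative bias (§3).
2. We give finite-sample error bounds, in terms of a supplied overlap bound, for the number of groups in the exact answer or expected from a larger sampling plan (§4).
3. We prove a lower bound that matches up to logarithmic factors whenever the exponent is below one (§5).

The results are theoretical, and we report no experiments.

## 2 Overview

We first describe the challenges (§2.1) and the workflow (§2.2). We then define the supported queries (§2.3) and the quantities to estimate (§2.4).

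### 2.1 Background and Challenges

Suppose one table is sampled by rows at rate $p$. A value that occurs $m$ times is then seen $\mathrm{Bin}(m,p)$ times. A *linear* estimator sums a function $h$ of these counts over the observed values, so that $h(0)=0$. Joins raise two challenges for this approach.

**Dependence within a group.** Rows that share a block survive or vanish together. This changes the distribution of the count and biases the estimator. Tally removes this effect exactly.

**Dependence across groups.** One block can support many groups. Some restriction is unavoidable here, since a single unread block might support almost all of them. We measure this effect by one parameter $V$ (§4.2).

### 2.2 Workflow

We issue one sampled query that returns block identifiers along with the grouping key. The identifiers are obtained as in PilotDB's pilot query.

```sql
SELECT DISTINCT grp, block_id(l), block_id(o)
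FROM lineitem l TABLESAMPLE SYSTEM (10)
JOIN orders   o TABLESAMPLE SYSTEM (10) ON ...
WHERE ...
```

The middleware runs Tally independently on each returned group $g$ and obtains an integer $m_g$. It then outputs $\sum_g h(m_g)$. For a group that is not returned, we set $m_g=0$.

### 2.3 Supported Queries

We consider queries built from selection, projection, inner join, and `UNION ALL`, followed by Group By or `DISTINCT`. Each block $v$ of a sampled table is kept independently with probability $\theta_v\in(0,1)$. Other tables are read in full.

The *witness* $w$ of a row, before grouping, is the set of blocks of sampled tables from which it is derived. The row survives when all these blocks are kept, which has probability $\theta_w=\prod_{v\in w}\theta_v$. We assume that for known $k$ and $p\in(0,1)$, every witness satisfies

$$1\le |w|\le k \qquad\text{and}\qquad \theta_w\ge p .$$

For a join of $k$ sampled tables, we take $p=\theta_1\cdots\theta_k$. The same product works for a self-join whose aliases share a sample. For a union, we take the smallest product among its branches. We write $G_g$ for the list of distinct witnesses of group $g$ in the full database, in any order.

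### 2.4 Estimation Targets

Define

$$\alpha_v=\frac{\ln\theta_v}{\ln p},\qquad \alpha(w)=\sum_{v\in w}\alpha_v .$$

Our assumption says that $\alpha(w)\le1$. For $z\in(0,1]$, let $\Theta_z$ be the plan that keeps block $v$ with probability $z^{\alpha_v}$. Then $\Theta_p$ is the executed plan and $\Theta_1$ is exact execution. Applying $\Theta_y$ to the output of $\Theta_z$ gives $\Theta_{yz}$.

Let $F_G(z)$ be the probability that no witness in $G$ survives $\Theta_z$. For $q\in[p,1]$, our target is

$$D_q=\sum_g\bigl(1-F_{G_g}(q)\bigr),$$

the expected number of groups returned by $\Theta_q$. In particular, $D_1$ is the exact `COUNT DISTINCT`. Subtracting the number of observed groups from $D_1$ gives the number of missed groups.

## 3 Sampling Equivalence for Groups

In this section, we address dependence within a group. We show that raw counts fail (§3.1), present Tally (§3.2), and use it to transfer single-table results (§3.3). All proofs are in Appendix A.

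### 3.1 Failure of Raw Counts

The simplest approach applies some function $h$ to the number of surviving witnesses. No choice of $h$ works.

**Proposition 3.1.** *Consider joins of two tables sampled at rates $\theta_1,\theta_2$. Let $N_G$ be the number of surviving witnesses of a nonempty group $G$. For every $h$ with $h(0)=0$,*

$$\sup_G\ \bigl|\mathbb E[h(N_G)]-1\bigr|\ \ge\ \frac{1-\theta_1}{1+\theta_1}.$$

At $\theta_1=10\%$, this bound exceeds 81%. More data does not help, because many block-disjoint copies of a bad group have the same relative bias.

### 3.2 The Tally Procedure

**Intuition.** Let $z$ grow from 0 to 1, and watch for the moment at which a group first appears. In one table, a value with $m$ rows appears at the minimum of $m$ uniform times. We want to show that a group of a join appears at the minimum of a *random number* of uniform times.

The group appears when some block $v$ completes some witness $w$. Splitting on this pair gives

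$$-F_G'(z)=\sum_{w\in G}\sum_{v\in w}\alpha_v\,z^{\alpha(w)-1}\,F_{G_{w,v}}(z),$$

where $G_{w,v}$ is a shorter list. Since $\alpha(w)\le1$, the factor $z^{\alpha(w)-1}$ has nonnegative coefficients as a power series in $1-z$. By induction, so does $F_G$. Its coefficients form a probability distribution, and Tally draws from this distribution without computing it.

**Formal description.**

> **Procedure 1 (Tally).** The input is a list $G$ of nonempty witnesses. For each block $v$ in the list, independently draw $r_v\in(0,1)$ with $\mathbb P[r_v\le z]=z^{\alpha_v}$. Set $M=0$. While the list is nonempty:
>
> 1. Let $t=\min_{w}\max_{v\in w}r_v$. Let $w$ be the first entry that attains the minimum, and let $v\in w$ be the block with $r_v=t$.
> 2. Add $1+K$ to $M$, where $K$ is a fresh negative binomial variable with
> $$\mathbb E[\zeta^K]=\left(\frac{t}{1-\zeta(1-t)}\right)^{1-\alpha(w)}.$$
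> 3. Delete $w$ and every later entry that contains $v$. Erase the blocks of $w$ from all remaining entries.
>
> Return $M(G)=M$.

In step 2, $\alpha(w)$ refers to the current, possibly shortened, entry. If $\alpha(w)=1$, then $K=0$.

**Theorem 3.2.** *Let $G$ be a finite list of distinct nonempty witnesses, with all $\alpha_v>0$ and all $\alpha(w)\le1$. Then*

$$\mathbb E\bigl[(1-z)^{M(G)}\bigr]=F_G(z)\qquad\text{for all } z\in(0,1].\tag{1}$$

*Moreover:*

1. *$M(G)=0$ if and only if $G$ is empty.*
2. *If $G[\Theta_z]$ lists the witnesses that survive $\Theta_z$, then*
$$M\bigl(G[\Theta_z]\bigr)\ \overset{d}{=}\ \mathrm{Bin}\bigl(M(G),z\bigr).\tag{2}$$
3. *If all $\alpha(w)=1$, then $\mathbb E[M(G)]=|G|$.*
4. *If all $|w|\le k$, Tally uses $O\bigl(k|G|(k+\log|G|)\bigr)$ operations, counting a random draw as one operation.*

Equation (1) says that $F_G$ is completely monotone: its derivatives alternate in sign. This applies to any monotone DNF formula whose terms satisfy $\alpha(w)\le 1$.

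The rate $p$ obtained from (2) cannot be increased. A group with a single witness may appear with probability only $p$, while $\mathrm{Bin}(M,p')$ with $M\ge1$ is positive with probability at least $p'$. The distribution of $M(G)$ is also forced, since properties 1 and 2 together imply (1).

**Examples.** For one sampled table, $M(G)$ is the number of blocks that contain the group. This is the COLLAPSE rule of Chaudhuri, Das, and Srivastava [2].

Now take two tables with equal rates, and a group in which one block joins with two others. Here $F_G(z)=1-2z+z^{3/2}$. Tally returns $1,2,3,\ldots$ with probabilities $\frac12,\frac38,\frac1{16},\ldots$. Thus the corrected count must be random, and it can exceed the number of witnesses.

### 3.3 Reusing Single-Table Estimators

Let $\mathcal T$ be a random one-column table that contains value $g$ exactly $M(G_g)$ times, independently over groups. It is used only in the analysis, and it always has exactly $D_1$ distinct values.

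**Corollary 3.3.** *Each tally $m_g$ is distributed as the count of $g$ in a rate-$p$ Bernoulli row sample of $\mathcal T$. Hence, for bounded $h$, the estimator $\sum_g h(m_g)$ has the same expectation in both experiments. If no two groups share a block, the entire vector $(m_g)$ has the same distribution in both.*

For example, the lower bound of Chao and Lin [9] on the number of unseen values carries over to joins. It needs no restriction on rates or overlap.

**Corollary 3.4.** *Let $f_j$ be the expected number of groups with tally $j$, so that $f_0$ is the expected number of missed groups. If $D_1\ge1$, then*

$$f_0\ \ge\ \frac{f_1^2}{2f_2+\frac{p}{1-p}f_1}.$$

## 4 Counting Groups with Error Guarantees

We now choose $h$ (§4.1), control dependence across groups (§4.2), and combine the two (§4.3). We then allow target plans outside the family $\Theta_q$ (§4.4). Throughout, let

$$\gamma=\min\left\{1,\ \frac{p\,(2-q)}{q\,(1-p)}\right\}.\tag{3}$$

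We have $\gamma=1$ exactly when $q\le2p$. For `COUNT DISTINCT`, $\gamma=\min\{1,p/(1-p)\}$.

### 4.1 Bias

After Theorem 3.2, controlling the bias is a single-table problem. Polyanskiy and Wu [3] determined its exponent for $q=1$ by convex duality. We use an explicit function because we need a bound on its largest value.

Let $L_j(x)=\sum_{i=0}^j\binom ji(-x)^i/i!$ be the Laguerre polynomial. For $\tau>0$, set $s=2q\tau/(2-q)$ and

$$h(j)=\int_0^s\frac{e^{-x/q}}{q}\,\bigl(1-L_j(x/p)\bigr)\,dx,\qquad \hat D=\sum_g h(m_g).\tag{4}$$

**Lemma 4.1.** *We have $h(0)=0$ and $|h(j)|\le(1+2\tau)e^{\tau(1/\gamma-1)}$ for all $j$. On every database,*

$$\bigl|\mathbb E[\hat D]-D_q\bigr|\le 7(1+\tau)e^{-\tau}D_q .$$

### 4.2 Variance

Let $d$ be the largest number of groups with which one group shares a block, counting the group itself. Let $C$ be the number of rows produced by the sampled query before grouping. Define

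$$V=\min\bigl\{\,d\,D_p,\ \ 4k\operatorname{Var}[C]+\mathbb E[C]\,\bigr\}.$$

**Lemma 4.2.** *If $h(0)=0$ and $|h|\le H$, then $\operatorname{Var}\bigl[\sum_g h(m_g)\bigr]\le H^2V$.*

### 4.3 The Guarantee

**Theorem 4.3.** *Let $p\le q\le1$ and $\rho\in(0,1)$, and use (4) with $\tau=\gamma\ln(1/\rho)$. For every database and every $B\ge D_q$ such that $\sqrt V\le\rho B$,*

$$\sqrt{\mathbb E\bigl[(\hat D-D_q)^2\bigr]}\ \le\ 9\bigl(1+\gamma\ln(1/\rho)\bigr)\,\rho^{\gamma}B .$$

*If $q\le2p$, the choice $h(j)=1-(1-q/p)^j$ is unbiased, needs no knowledge of $\rho$, and has standard deviation at most $2\sqrt V$.*

The second estimator is that of Goodman [7] and Good and Toulmin [8], applied to tallies. By Markov's inequality, multiplying either bound by $\delta^{-1/2}$ gives a guarantee with confidence $1-\delta$. Two choices of $B$ are useful.

**Relative error.** If $D_q\ge n>d$, we can take $B=D_q$ and $\rho=\sqrt{d/n}$. For given $p$, $q$, $d$, and $n$, the resulting bound does not depend on the number of tables.

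**Error relative to the join size.** Consider a join of $k$ independently sampled tables with $p\le1/2$. Let $\mu$ be its `COUNT(*)`, and let $\sigma^2$ be the variance of the usual estimate $C/p$. Since $\sigma^2\ge\mu(1-p)/p$, we have $V\le(4k+2)p^2\sigma^2$. We can therefore take $B=q\mu$ and any $\rho<1$ with

$$\rho\ \ge\ \sqrt{4k+2}\cdot\frac pq\cdot\frac{\sigma}{\mu}.$$

The ratio $\sigma/\mu$ is the quantity that PilotDB's planner already bounds. We take $\rho$ as an input and do not certify it from the sample.

### 4.4 Forecasting Other Plans

A planner may raise the rates of different tables by unrelated factors. The next result covers such targets within PilotDB's 10% limit on sampling rates.

**Corollary 4.4.** *Consider a join of $k$ independently sampled tables, with pilot rates $\theta_i$ and target rates $\theta_i'$ satisfying $\theta_i<\theta_i'\le0.1$. Let $\lambda=\prod_i\theta_i/\theta_i'$. Run Tally with $\alpha_i=\ln(\theta_i/\theta_i')/\ln\lambda$, and use (4) with $p=\lambda/10$ and $q=1/10$.*

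*Then the bound of Theorem 4.3 holds, with $D_q$ replaced by the expected number of groups under the target plan and $V$ evaluated at the pilot plan. The exponent satisfies $\gamma\ge\min\{1,1.9\lambda\}$.*

## 5 Optimality

We next show that the exponent (3) cannot be improved. The lower bound covers estimators that inspect the sampled blocks in full, including rows with no sampled join partner.

**Theorem 5.1.** *Fix $k$, rates $\theta_1,\ldots,\theta_k\in(0,1)$ with product $p$, and $q\in(2p,1]$. There is a constant $c>0$ such that, for all sufficiently small $\rho$ and every estimator $\tilde D$, some instance of a $k$-table key–key join satisfies $\sqrt V\le\rho D_q$ and*

$$\mathbb P\left[\,|\tilde D-D_q|\ \ge\ \frac{c\,\rho^\gamma}{\ln(1/\rho)}\,D_q\right]\ \ge\ \frac13 .$$

For fixed $p$ and $q>2p$, Theorems 4.3 and 5.1 differ by a factor $O(\ln^2(1/\rho))$. Key–key joins are therefore a worst case for the exponent among all supported queries.

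On these instances, only the products of the rates matter. In the setting of Corollary 4.4 with $\lambda<1/2$, they rule out every exponent above $2\lambda$. The exponent of that corollary is thus within 5% of optimal.

These results also mark a practical limit. With two tables sampled at 10%, the best exponent for `COUNT DISTINCT` is $1/99$, and our worst-case bound is vacuous at realistic sizes. This supports PilotDB's choice to run such queries exactly. Forecasting is much easier: at any rates, a pilot predicts the group count of $\Theta_q$ without bias for all $q\le 2p$.

## 6 Related Work

**Sampling over joins.** Chaudhuri, Motwani, and Narasayya [12] showed that a join of samples is generally not a uniform sample of the join. Sampling algebras and equivalence rules [1, 13] handle linear aggregates despite this. Quickr [14] adds samplers that inspect keys, which requires changes to the engine. Our equivalence concerns the existence of a group and uses only post-processing.

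**Distinct values and unseen species.** The classical unbiased estimators are due to Goodman [7] and Good and Toulmin [8]. Hou et al. [15] brought Goodman's estimator to relational queries, and Charikar et al. [11] proved lower bounds on the ratio error. Orlitsky, Suresh, and Wu [6] established a logarithmic range of extrapolation. Polyanskiy and Wu [3] obtained the optimal single-table exponents. The prior in our lower bound is adapted from [3, 10]; we add its embedding into a join.

**Beyond row samples.** COLLAPSE [2] is the closest predecessor of Tally and is its one-table case. Eriksson [4] obtains the optimal extrapolation exponent for set-valued observations of bounded size. Raghunathan, Valiant, and Zou [5] combine samples from several populations, which corresponds to a union. In all three, one sampled unit suffices to reveal a value. Klusowski and Wu [16] count connected components from vertex samples, a different target for which their upper bounds use structure such as chordality.

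**Monotone systems.** Splitting a derivative by its pivotal variable is the Margulis–Russo formula [17]. Raising all component probabilities to a common power appears in reliability theory [18]. For Cartesian products, (1) parallels the known fact that $f(z^a)g(z^b)$ is a Bernstein function when $f$ and $g$ are and $a+b\le1$ [19]. We are not aware of an earlier statement of (1) for arbitrary witness lists, or of an algorithm that draws $M(G)$.

## 7 Conclusion

Under independent Bernoulli block sampling, each group of a join behaves, after Tally, exactly like a value in one table sampled at the product rate. Given a bound on the overlap between groups, this yields estimates of the number of groups with the single-table error exponent. For $q>2p$, that exponent is optimal. Certifying the overlap bound from the sample remains open.

## References

[1] Y. Zhu, T. Jin, S. Baziotis, C. Zhang, C. Mendis, D. Kang. PilotDB: Database-agnostic online approximate query processing with a priori error guarantees. *Proc. ACM Manag. Data* 3(3), 2025. arXiv:2503.21087.

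[2] S. Chaudhuri, G. Das, U. Srivastava. Effective use of block-level sampling in statistics estimation. SIGMOD, 2004.

[3] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[4] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.

[5] A. Raghunathan, G. Valiant, J. Zou. Estimating the unseen from multiple populations. ICML, 2017.

[6] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[7] L. A. Goodman. On the estimation of the number of classes in a population. *Ann. Math. Statist.*, 1949.

[8] I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

[9] A. Chao, C.-W. Lin. Nonparametric lower bounds for species richness and shared species richness under sampling without replacement. *Biometrics*, 2012.

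[10] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[11] M. Charikar, S. Chaudhuri, R. Motwani, V. Narasayya. Towards estimation error guarantees for distinct values. PODS, 2000.

[12] S. Chaudhuri, R. Motwani, V. Narasayya. On random sampling over joins. SIGMOD, 1999.

[13] S. Nirkhiwale, A. Dobra, C. Jermaine. A sampling algebra for aggregate estimation. *PVLDB*, 2013.

[14] S. Kandula et al. Quickr: Lazily approximating complex ad hoc queries in big data clusters. SIGMOD, 2016.

[15] W.-C. Hou, G. Özsoyoğlu, B. K. Taneja. Statistical estimators for relational algebra expressions. PODS, 1988.

[16] J. M. Klusowski, Y. Wu. Estimating the number of connected components in a graph via subgraph sampling. *Bernoulli*, 2020.

[17] L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 1981.

[18] Z. W. Birnbaum, J. D. Esary, A. W. Marshall. A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.*, 1966.

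[19] R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions*, 2nd ed. De Gruyter, 2012.

[20] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs

### A.1 Proof of Proposition 3.1

Let $\eta$ be the supremum, and assume $\eta<1$, since otherwise there is nothing to prove. Consider a group in which one block of the first table joins with $m$ blocks of the second. Its expected contribution is

$$A(m)=\theta_1\,\mathbb E\bigl[h(\mathrm{Bin}(m,\theta_2))\bigr].$$

We have $A(0)=0$, and $A(m)\ge1-\eta$ for $m\ge1$. For a group with $m$ pairwise disjoint witnesses, we then get

$$1+\eta\ \ge\ \mathbb E\bigl[h(\mathrm{Bin}(m,\theta_1\theta_2))\bigr]=\frac{\mathbb E\bigl[A(\mathrm{Bin}(m,\theta_1))\bigr]}{\theta_1}\ \ge\ \frac{(1-\eta)\bigl(1-(1-\theta_1)^m\bigr)}{\theta_1}.$$

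Letting $m\to\infty$ gives $\theta_1(1+\eta)\ge1-\eta$, which is the claim. ∎

### A.2 Proof of Theorem 3.2

Shortening can create repeated entries, so we identify entries by their positions. The $r_v$ are almost surely distinct, and we assume that they are. Say that an entry $w$ *completes* at time $\max_{v\in w}r_v$, and let $t(G)$ be the first completion time in $G$. We set $t(G)=\infty$ if the list is empty and $t(G)=0$ if it has an empty entry. Then $F_G(z)=\mathbb P[t(G)>z]$.

For an entry $w$ and a block $v\in w$, let $G_{w,v}$ be the list that step 3 would produce. It has fewer entries than $G$ and contains no block of $w$. Its entries still have $\alpha$-weight at most 1.

**The first iteration.** We claim that the pair $(w,v)$ is selected first if and only if

$$r_u<r_v\ \text{ for all }u\in w\setminus\{v\},\qquad\text{and}\qquad t(G_{w,v})>r_v.\tag{5}$$

The first condition is clearly necessary. Assume it, and put $t=r_v$. The pair is selected exactly when no entry completes before $t$ and no earlier entry completes at $t$.

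An entry containing $v$ cannot complete before $t$. An entry not containing $v$ cannot complete at $t$. So the requirement is that every entry without $v$, and every earlier entry with $v$, has a block $u$ with $r_u>t$. Such a block lies outside $w$. This is the second condition in (5).

In particular, the procedure never creates an empty entry. Each iteration deletes an entry and adds at least 1 to $M$. Hence the procedure terminates, and property 1 holds.

The variable $r_v$ has density $\alpha_vt^{\alpha_v-1}$. Given $r_v=t$, the first condition in (5) has probability $t^{\alpha(w)-\alpha_v}$. The list $G_{w,v}$ involves only blocks outside $w$. By independence, for nonempty $G$ and $x\in[0,1]$,

$$\mathbb P[t(G)>x]=\sum_{w,v}\int_x^1\alpha_v\,t^{\alpha(w)-1}\,\mathbb P[t(G_{w,v})>t]\,dt.\tag{6}$$

**Induction.** We prove by induction on the number of entries that, for $\zeta\in(0,1]$ and $x\in[0,1)$,

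$$\mathbb E\bigl[\zeta^{M(G)}\,\mathbf 1\{t(G)>x\}\bigr]=\mathbb P\bigl[t(G)>1-\zeta(1-x)\bigr].\tag{7}$$

For the empty list, both sides are 1. For a list with an empty entry, the right side is 0, and we read the left side as 0 because its indicator vanishes.

Otherwise, split on the first selected pair. The remaining iterations run Tally on $G_{w,v}$, using only the $r_u$ with $u\notin w$ and fresh negative binomial draws. Write $y=1-\zeta(1-t)$. By (5), the left side of (7) equals

$$\sum_{w,v}\int_x^1\alpha_v\,t^{\alpha(w)-1}\cdot\zeta\left(\frac ty\right)^{1-\alpha(w)}\cdot\mathbb E\bigl[\zeta^{M(G_{w,v})}\mathbf 1\{t(G_{w,v})>t\}\bigr]\,dt .$$

The powers of $t$ cancel. By the induction hypothesis, the expectation is $\mathbb P[t(G_{w,v})>y]$. Substituting $dy=\zeta\,dt$ gives

$$\sum_{w,v}\int_{1-\zeta(1-x)}^1\alpha_v\,y^{\alpha(w)-1}\,\mathbb P[t(G_{w,v})>y]\,dy .$$

By (6), this is the right side of (7).

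Taking $x=0$ and $\zeta=1-z$ proves (1) for $z<1$. For $z=1$, with $0^0=1$, equation (1) is property 1. It also follows that the distribution of $M(G)$ does not depend on the order of the list.

**Property 2.** For $y\in(0,1]$, apply (1) to the sampled list and then to $G$:

$$\mathbb E\bigl[(1-y)^{M(G[\Theta_z])}\bigr]=\mathbb E\bigl[F_{G[\Theta_z]}(y)\bigr]=F_G(yz)=\mathbb E\bigl[(1-yz)^{M(G)}\bigr].$$

The last expression equals $\mathbb E[(1-y)^{\mathrm{Bin}(M(G),z)}]$. The two generating functions agree on $[0,1)$, so the distributions agree.

**Property 3.** Distinct witnesses of weight 1 satisfy $\alpha(w\cup w')>1$. The Bonferroni inequalities therefore give $1-F_G(z)=|G|z+o(z)$ as $z\to0$. By (1) and monotone convergence, $(1-F_G(z))/z\to\mathbb E[M(G)]$.

**Property 4.** Keep an incidence list for each block, and a heap of entries ordered by completion time and then position. Each entry is shortened fewer than $k$ times and deleted once. Each update costs $O(k+\log|G|)$. Each incidence list is processed in only one iteration. ∎

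### A.3 Proofs of Corollaries 3.3 and 3.4

Corollary 3.3 is (2) at $z=p$, together with linearity of expectation. If no two groups share a block, the counts are independent in both experiments, so their joint distributions agree.

For Corollary 3.4, let $M_g=M(G_g)$, $Y_g=(1-p)^{M_g}$, and $u=p/(1-p)$. By (2),

$$f_0=\sum_g\mathbb E[Y_g],\qquad f_1=u\sum_g\mathbb E[M_gY_g],\qquad 2f_2+uf_1=u^2\sum_g\mathbb E[M_g^2Y_g].$$

The Cauchy–Schwarz inequality gives $f_1^2\le f_0(2f_2+uf_1)$. Finally, $f_1>0$ because $D_1\ge1$. ∎

### A.4 Proof of Lemma 4.1

We use two classical facts [20]: $|L_m(x)|\le e^{x/2}$ for $x\ge0$, and $L_m'=-\sum_{i<m}L_i$. Since $L_m(0)=1$, they imply

$$|1-L_m(x)|\le\min\{2,\ mx\}\,e^{x/2}.\tag{8}$$

Put $\kappa=1/q-1/2$. Then $\kappa s=\tau$, $q\kappa\ge1/2$, and $s/q\le2\tau$.

**Magnitude.** Since $L_0=1$, we have $h(0)=0$. With $\nu=1/(2p)-1/q$,

$$|h(j)|\le1+\frac1q\int_0^se^{\nu x}\,dx\le1+2\tau\,e^{\max\{\nu,0\}s}.$$

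If $\nu\le0$, then $\gamma=1$. If $\nu>0$, then $\gamma=\kappa/(\kappa+\nu)$, so $\nu s=\tau(1/\gamma-1)$. Both cases give the stated bound.

**Bias.** Since $\mathbb E\binom{\mathrm{Bin}(m,p)}{i}=\binom mi p^i$, we have $\mathbb E[L_{\mathrm{Bin}(m,p)}(x/p)]=L_m(x)$. Termwise integration gives $\int_0^\infty q^{-1}e^{-x/q}L_m(x)\,dx=(1-q)^m$. Therefore, by (8),

$$
\begin{aligned}
\Bigl|\mathbb E[h(\mathrm{Bin}(m,p))]-\bigl(1-(1-q)^m\bigr)\Bigr|
&\le\frac1q\int_s^\infty e^{-\kappa x}\min\{2,mx\}\,dx\\
&\le e^{-\tau}\min\left\{\frac2{q\kappa},\ \frac{mq(1+\tau)}{(q\kappa)^2}\right\}\\
&\le4(1+\tau)e^{-\tau}\min\{1,mq\}.
\end{aligned}
$$

Also $1-(1-q)^m\ge(1-e^{-1})\min\{1,mq\}$, and $4/(1-e^{-1})<7$. Set $m=M(G_g)$, take expectations, and sum over $g$. Equations (1) and (2) give the claim. ∎

### A.5 Proof of Lemma 4.2

Let $X_g=h(m_g)$ and $X=\sum_gX_g$. Let $P_g$ be the probability that $g$ is returned. Then $\mathbb E[X_g^2]\le H^2P_g$ and $\sum_gP_g=D_p\le\mathbb E[C]$.

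**First bound.** Groups that share no block are independent. For any other pair, $\operatorname{Cov}(X_g,X_{g'})\le H^2(P_g+P_{g'})/2$. Summing gives $\operatorname{Var}[X]\le H^2dD_p$.

**Second bound.** Let $S$ be the set of kept blocks and $\phi(S)=\mathbb E[X\mid S]$. The tallies are independent given $S$, so

$$\mathbb E\bigl[\operatorname{Var}[X\mid S]\bigr]\le H^2\,\mathbb E[C].$$

For independent Bernoulli variables, the Efron–Stein inequality [21] states that

$$\operatorname{Var}[\phi(S)]\le\sum_v\theta_v(1-\theta_v)\,\mathbb E\Bigl[\bigl(\phi(S\cup\{v\})-\phi(S\setminus\{v\})\bigr)^2\Bigr].$$

Let $w_i$ be the witness of row $i$, and let $C_v$ count the rows with $v\in w_i\subseteq S\cup\{v\}$. Adding $v$ changes the surviving lists of at most $C_v$ groups, so it changes $\phi$ by at most $2HC_v$. Moreover,

$$\theta_v\,\mathbb E[C_v^2]=\sum_{i,j:\ v\in w_i\cap w_j}\theta_{w_i\cup w_j}.$$

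Each intersection has at most $k$ blocks, and $1-\theta_v\le1-\theta_{w_i\cap w_j}$ for each of them. Hence

$$\operatorname{Var}[\phi(S)]\le4kH^2\sum_{i,j}\theta_{w_i\cup w_j}\bigl(1-\theta_{w_i\cap w_j}\bigr)=4kH^2\operatorname{Var}[C].$$

The law of total variance completes the proof. ∎

### A.6 Proofs of Theorem 4.3 and Corollary 4.4

With $\tau=\gamma\ln(1/\rho)$, Lemma 4.1 bounds the bias by $7(1+\tau)\rho^\gamma B$ and gives $|h|\le(1+2\tau)\rho^{\gamma-1}$. By Lemma 4.2, the standard deviation is at most $(1+2\tau)\rho^\gamma B$. The sum of these two bounds is at most $9(1+\tau)\rho^\gamma B$.

For $h(j)=1-(1-q/p)^j$, the binomial theorem gives $\mathbb E[h(\mathrm{Bin}(m,p))]=1-(1-q)^m$. The estimator is therefore unbiased by (1) and (2). If $q\le2p$, then $|h|\le2$, and Lemma 4.2 applies. This proves the theorem.

For the corollary, the $\alpha_i$ are positive and sum to 1. Let $\beta_i=\theta_i'\,10^{\alpha_i}\le1$. Sampling at rates $\beta_i$ and then applying $\Theta_z$ gives the target plan for $z=1/10$ and the pilot plan for $z=\lambda/10$.

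Condition on the first of these two samples, apply Lemma 4.1 to it as the database, and average. This gives the bias bound. The proof of Lemma 4.2 does not depend on the exponents used by Tally, so it applies directly to the pilot plan. Finally, (3) gives $\gamma=\min\{1,\ 1.9\lambda/(1-\lambda/10)\}$. ∎

### A.7 Proof of Theorem 5.1

Let

$$n=\lceil4/\rho^2\rceil,\qquad s=\frac{p\ln n}{2(1-p)},\qquad \eta=1-\frac1s .$$

All asymptotic statements are for $\rho\to0$, with constants depending on $p$ and $q$.

**Two distributions of group sizes.** Following [3, 10], let

$$\psi(\xi)=\exp\left(-s\,\frac{1+\xi}{1-\xi}\right)=\sum_{m\ge0}\psi_m\xi^m .$$

Since $|\psi|\le1$ on the open unit disc, its real coefficients satisfy $|\psi_m|\le1$. Let $\pi_m=(1-\eta)\eta^m$ and $\bar\psi=\sum_m\pi_m\psi_m=e^{-s(2s-1)}/s$. Define

$$\pi_m^\pm=\pi_m\left(1\pm\frac{\psi_m-\bar\psi}4\right).$$

These are probability distributions lying between $\pi/2$ and $3\pi/2$. Their difference has generating function

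$$\Delta(\xi)=\frac1{2s}\left(\psi(\eta\xi)-\frac{\bar\psi}{1-\eta\xi}\right).$$

The function $\psi$ decreases on $[0,1)$, and $\psi(1-q)=n^{-\gamma/2}$. Thus, for large $n$,

$$\Delta(1-q)\ge\frac{n^{-\gamma/2}}{4s}.\tag{9}$$

**The sampled sizes are indistinguishable.** Let $\tilde\pi^\pm$ be the distribution of $\mathrm{Bin}(m,p)$ for $m\sim\pi^\pm$. Thinning $\pi$ gives a geometric distribution with ratio $b=\eta p/(1-\eta+\eta p)$, where $1-b\ge1/s$. Hence $\tilde\pi^-_j\ge b^j/(2s)$.

For $|\xi|\le b^{-1/2}$, put $y=\eta(1-p+p\xi)$. Its distance from $\eta(1-p)$ is at most

$$\sqrt{\eta p(1-\eta+\eta p)}\le\eta p+\frac1{2s}.$$

So $y$ lies in the disc with real diameter $[y_0,\ 1-1/(2s)]$, where $y_0=1-2p-O(1/s)$. For large $n$, this disc lies inside the open unit disc. Its image under $y\mapsto(1+y)/(1-y)$ is a disc symmetric about the real axis, whose leftmost point is

$$\frac{1+y_0}{1-y_0}=\frac{1-p}{p}-O(1/s).$$

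It follows that $|\psi(y)|=O(n^{-1/2})$. Also $\bar\psi/|1-y|\le2s\bar\psi=o(n^{-1/2})$. By Parseval's identity,

$$\chi^2(\tilde\pi^+\,\|\,\tilde\pi^-)\le2s\sum_j\frac{(\tilde\pi_j^+-\tilde\pi_j^-)^2}{b^j}\le2s\max_{|\xi|=b^{-1/2}}\bigl|\Delta(1-p+p\xi)\bigr|^2=O\!\left(\frac1{sn}\right).$$

The $n$-fold products of $\tilde\pi^+$ and $\tilde\pi^-$ therefore have total variation distance $o(1)$.

**Embedding into a join.** Each of the $k$ tables has one row for each key $(g,\ell)$, with $g\le n$ and $\ell\le N$. Every row occupies its own block and carries one bit. The query joins on the key, keeps the results whose $k$ bits have odd sum, and groups by $g$. Call a key *live* if its bits have odd sum.

Draw sizes $n_g$ independently from $\pi^+$ or from $\pi^-$, capped at $N$. Choose $n_g$ live keys uniformly within group $g$. Choose the bits of each key uniformly subject to their required parity. The witnesses are pairwise disjoint, so

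$$V\le n,\qquad D_q=\sum_{g=1}^n\bigl(1-(1-q)^{n_g}\bigr).$$

Call a key *complete* if all its rows are sampled, and let $j_g$ count the complete live keys of $g$. The visible bits of an incomplete key are uniform whether or not it is live. Hence, given the set of sampled blocks and $(j_g)$, the distribution of everything the estimator reads does not depend on $(n_g)$.

Given the set of sampled blocks and $n_g$, the count $j_g$ is hypergeometric. As $N\to\infty$ with $n$ fixed, the fraction of complete keys in each group tends to $p$ in probability. The conditional distribution of $j_g$ therefore tends to $\mathrm{Bin}(n_g,p)$, and the effect of the cap vanishes. For sufficiently large $N$, the observations under the two priors have total variation distance $o(1)$.

**Conclusion.** Under either prior, $D_q$ has standard deviation at most $\sqrt n$. Its mean is $n(1-O(1/s))$, because $\sum_m\pi_m^\pm(1-q)^m\le3/(2sq)$. By (9), for large $N$ the two means differ by some $\Lambda\ge n^{1-\gamma/2}/(5s)$.

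Since $\gamma<1$, we have $\Lambda/\sqrt n\to\infty$. Thus, with probability $1-o(1)$, the value $D_q$ is at least $n/2$ and lies within $\Lambda/8$ of its mean. Every instance with $D_q\ge n/2$ satisfies $\sqrt V\le\sqrt n\le\rho D_q$.

Suppose an estimator had error below $\Lambda/4$ with probability above $2/3$ on all such instances. Choosing the nearer mean would then identify the prior with probability at least $2/3-o(1)$ under each prior. This contradicts the total variation bound. On some such instance, the error is therefore at least $\Lambda/4$ with probability at least $1/3$. Since $D_q\le n$, we have $\Lambda/4\ge c\rho^\gamma D_q/\ln(1/\rho)$. ∎
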